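# A Short Analysis of the 4/3-Approximation Algorithm for the Mixed Postman Problem with Restrictions on the Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the edges postman problem we seek a cheapest tour of a mixed graph that uses every edge at least once and every arc exactly once. For feasible instances with nonnegative costs, Zaragoza Martínez gave an algorithm with tight guarantees of $\frac43$ for the cost of the tour and $2$ for the cost of its repeated traversals. His proof decomposes the graph at its cut-edges and applies a bound on $T$-joins in 2-edge-connected graphs. We prove the same theorem, for the same algorithm, with neither of these steps. Both guarantees come from one chain of inequalities, and both are tight on triangles.

**Keywords:** *postman problem, mixed graph, $T$-join, approximation algorithm*

## 1 Preliminaries

Graphs are finite and may have parallel edges. Let $G=(V,E)$ be an undirected graph. For $S\subseteq V$, let $\delta(S)$ consist of the edges with exactly one end in $S$, and put $\delta(v)=\delta(\{v\})$ and $d(v)=|\delta(v)|$. We write $x(F)$ for the sum of the entries of a vector $x$ over a set $F$, and $\chi^F$ for the incidence vector of $F$. For $T\subseteq V$, a *$T$-join* is a set $J\subseteq E$ such that $|J\cap\delta(v)|$ is odd exactly when $v\in T$. For nonnegative rational costs, a cheapest $T$-join can be found in polynomial time whenever a $T$-join exists [1].

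If $y$ is a vector on the arcs of a directed graph, $\partial y(v)$ denotes its sum over the arcs entering $v$ minus its sum over the arcs leaving $v$. A *$b$-flow* is a real vector $y\ge 0$ with $\partial y=b$ that respects the arc capacities, if any are given. The directed graph $\vec G$ has two opposite arcs $e^+,e^-$ for each $e\in E$. The *load* of a flow $y$ on $\vec G$ is the vector $x$ with $x_e=y_{e^+}+y_{e^-}$.

We use two textbook facts about flows.

**Lemma 1 (Gale [3])** *Let $x\in\mathbb R_+^E$ and $b\in\mathbb R^V$ with $b(V)=0$. Then $x$ is the load of a $b$-flow on $\vec G$ if and only if $x(\delta(S))\ge b(S)$ for all $S\subseteq V$.*

The usual statement gives a flow with $y_{e^+},y_{e^-}\le x_e$. Adding $\frac12(x_e-y_{e^+}-y_{e^-})$ to both values keeps them nonnegative and makes the load equal to $x$.

**Lemma 2 (Flow integrality, see [2, 4])** *Suppose that $b$ is integral and all capacities are integral or infinite. Then each nonempty face of the polyhedron of $b$-flows contains an integral point. If a $b$-flow exists and the costs are nonnegative rationals, an integral $b$-flow of minimum cost can be found in polynomial time.*

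## 2 The Mixed Postman Problem with Restrictions on the Arcs

Let $M=(V,E,A)$ be a strongly connected mixed graph and let $G=(V,E)$. Let $b_v$ be the number of arcs of $A$ leaving $v$ minus the number entering $v$. Consider the closed walks of $M$ that use each arc exactly once and each edge at least once. By Euler's theorem, their vectors of edge multiplicities are exactly the vectors $x\ge\mathbf 1$ that are loads of integral $b$-flows on $\vec G$.

Following [9], we therefore work with an arbitrary pair $(G,b)$, where $b\in\mathbb Z^V$. An *edges postman tour*, or simply a *tour*, is a vector $x\ge\mathbf 1$ that is the load of an integral $b$-flow on $\vec G$. Its *edges postman set* is the multiset $x-\mathbf 1$ of repeated traversals.

**Problem:** Minimum edges postman problem.
**Input:** A pair $(G,b)$ that has a tour, and costs $c\in\mathbb Q_+^E$.
**Output:** A tour $x$ minimizing $c^\top x$.

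The *minimum edges postman set problem* has the same input and the objective $c^\top x-c(E)$. We denote the two optimal values by $C^*$ and $C^*-c(E)$. Computing them is NP-hard, even for planar graphs [8]. Note that the existence of a tour implies $b(V)=0$.

From now on, let $T=\{v\in V: b_v+d(v)\text{ is odd}\}$. For $z\in\mathbb Z^E$, the number of edges $e\in\delta(v)$ with $z_e$ even has the parity of $z(\delta(v))+d(v)$. Hence

$$
z(\delta(v))\equiv b_v \pmod 2\ \text{ for all } v\in V
\quad\Longleftrightarrow\quad
\{e\in E: z_e\text{ is even}\}\text{ is a $T$-join}. \tag{1}
$$

Every tour satisfies the left side of (1), since the sum and the difference of the inflow and the outflow at a vertex have the same parity.

## 3 Linear Programming Relaxation

Given integral lower bounds $l\ge\mathbf 1$, let

$$
P(l)=\{x\in\mathbb R^E:\ x\ge l,\ \ x(\delta(S))\ge b(S)\text{ for all }S\subseteq V\}.
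$$

By Lemma 1, these are the vectors $x\ge l$ that are loads of $b$-flows. The next lemma ensures that the algorithm returns a tour, and it has no other role in the bounds. It is used without proof in [9], and we include a proof for completeness. The construction is essentially that of Edmonds and Johnson [1] for even mixed graphs, also used by Win [6] for the windy postman problem.

**Lemma 3** *If $l(\delta(v))\equiv b_v\pmod 2$ for all $v\in V$, then every extreme point of $P(l)$ is a tour.*

*Proof.* Form a network on $V$ with three arcs for each edge $e$: a copy of $e^+$ with capacity $l_e$, and uncapacitated copies of $e^+$ and $e^-$. To values $r_e,p_e,q_e\ge 0$ on these arcs, with $r_e\le l_e$, associate

$$
y_{e^+}=r_e+2p_e,\qquad y_{e^-}=l_e-r_e+2q_e,\qquad x_e=y_{e^+}+y_{e^-}=l_e+2(p_e+q_e). \tag{2}
$$

Regard $l$ as a vector on the arcs $e^+$. Since $y_{e^+}-y_{e^-}=2(r_e+p_e-q_e)-l_e$, the vector $y$ is a $b$-flow exactly when $(r,p,q)$ is a $b'$-flow, where $b'=\frac12(b+\partial l)$. By hypothesis, $b'$ is integral. Let $Q$ be the polyhedron of $b'$-flows in the network.

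The affine map $(r,p,q)\mapsto x$ sends $Q$ into $P(l)$, and it is onto. Indeed, if $x\in P(l)$ is the load of the $b$-flow $y$, put $\lambda_e=l_e/x_e\in(0,1]$ and

$$
r_e=\lambda_e y_{e^+},\qquad 2p_e=(1-\lambda_e)y_{e^+},\qquad 2q_e=(1-\lambda_e)y_{e^-}.
$$

Then $l_e-r_e=\lambda_e y_{e^-}\ge0$ and (2) holds.

The preimage of an extreme point $x$ of $P(l)$ is therefore a nonempty face of $Q$. By Lemma 2 it contains an integral point, which (2) turns into an integral $b$-flow with load $x$. □

## 4 Zaragoza Martínez's Algorithm

The algorithm EDGES4 of [9] (see also the thesis [7]) has two steps.

1. Find a minimum cost $T$-join $J$, and put $l=\mathbf 1+\chi^J$.
2. Return an extreme point $x^4$ of $P(l)$ that minimizes $c^\top x$.

Let $C^4=c^\top x^4$. The even entries of $l$ are those on $J$, so $x^4$ is a tour by (1) and Lemma 3.

Both steps take polynomial time. For the second, minimize over $Q$ first $c^\top x$ and then each coordinate of $x$ in turn, keeping the earlier objectives at their minima. These $|E|+1$ linear programs have polynomial size and yield an optimal extreme point of $P(l)$.

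The analysis in [9], which is the simplest earlier one known to us, raises an optimal tour on all of $J$ to obtain $C^4\le C^*+c(J)$. It then deduces $3c(J)\le C^*$ from the bound $c(J)\le\frac12c(E)$ of Edmonds and Johnson [1] for 2-edge-connected graphs. The last two inequalities fail in general: a single edge of cost $1$ with $b=0$ has $c(J)=1$ and $C^*=2$. The analysis therefore also needs a lemma of Veerasamy [5] on optimal multiplicities of cut-edges, and a procedure that deletes these edges and adjusts the demands.

## 5 Our Analysis

We also raise an optimal tour to a point of $P(l)$, but we leave alone the edges that it uses an even number of times. These edges form a $T$-join, so they cost at least as much as the edges we do raise. The tour pays at least twice for the former and at least once for the latter, and this gives the factor $3$.

No connectivity assumption on $G$ is needed. In particular, the theorem covers the 2-edge-connected instances on which the algorithm is run in [9].

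**Theorem 1** *Let $(G,b)$ have a tour and let $c\in\mathbb Q_+^E$. Every output of* EDGES4 *satisfies*

$$
C^4\le\tfrac43\,C^*\qquad\text{and}\qquad C^4-c(E)\le 2\,\bigl(C^*-c(E)\bigr).
$$

*Neither constant can be lowered for this algorithm, even when $G$ is a triangle, and regardless of how ties are broken.*

*Proof.* Let $x^*$ be an optimal tour, let $K=\{e\in E: x^*_e\text{ is even}\}$, and let $F=J\setminus K$. By (1), $K$ is a $T$-join, so $c(F)\le c(J)\le c(K)$. Since $x^*\ge\mathbf 1+\chi^K$, we have $x^*+\chi^F\ge l$. Thus $x^*+\chi^F\in P(l)$, and

$$
C^4\le C^*+c(F). \tag{3}
$$

Since $x^*\ge\mathbf 1+\chi^K$ and the sets $F$ and $K$ are disjoint,

$$
C^*\ \ge\ c(E)+c(K)\ \ge\ c(F)+2c(K)\ \ge\ 3c(F). \tag{4}
$$

Hence $c(F)\le\frac13C^*$ and $c(F)\le c(K)\le C^*-c(E)$. Substituting these in (3) gives the two guarantees. The set $K$ and the point $x^*+\chi^F$ also show that both steps of the algorithm are feasible.

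For tightness, let $0<\epsilon<1$ and take the triangle on $u,v,w$ with

$$
c_{uv}=2-\epsilon,\quad c_{uw}=c_{vw}=1,\qquad b_u=-3,\quad b_v=-1,\quad b_w=4.
$$

It arises from the strongly connected mixed graph with three arcs from $w$ to $u$ and one from $w$ to $v$. The constraint for $S=\{w\}$ shows that every tour $x$ costs at least $(2-\epsilon)x_{uv}+4$. Sending one unit from $u$ to $v$, and two units from each of $u,v$ to $w$, attains this bound with $x_{uv}=1$. Hence $C^*=6-\epsilon$.

Here $T=\{u,v\}$, and the only $T$-joins are $\{uv\}$ and $\{uw,vw\}$. The first is cheaper, so $x^4_{uv}\ge2$ and $C^4\ge 8-2\epsilon$. As $c(E)=4-\epsilon$, we obtain

$$
\frac{C^4}{C^*}\ge\frac{8-2\epsilon}{6-\epsilon}
\qquad\text{and}\qquad
\frac{C^4-c(E)}{C^*-c(E)}\ge\frac{4-\epsilon}{2}.
$$

The right sides tend to $\frac43$ and $2$ as $\epsilon\to0$. □

## 6 Further Work and Acknowledgments

The proof of Theorem 1 applies to any tour that minimizes $c^\top x$ over $P(l)$, whether or not it is an extreme point. By (2), such a tour is given by one integral minimum cost flow in the network of Lemma 3, with costs $0,2c_e,2c_e$ on the three arcs of $e$. Thus one $T$-join computation and one flow computation achieve both guarantees without the ellipsoid method, as requested in [9]. We do not address the question, also raised there, of whether another algorithm has a better guarantee.

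The algorithm, its guarantees, and the idea of raising an optimal tour to a point of $P(l)$ are due to Zaragoza Martínez [9]. Our triangle is his four-vertex example with its two unit cost edges merged and the costs rescaled. The contribution of this note is the use of $J\setminus K$ in (3) and (4), which replaces the bound on $T$-joins, the lemma on cut-edges, and the decomposition.
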